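# The Sample Complexity of Binary and Multiclass Reductions for the Multi-Label F-Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

For a problem with $s$ tags, a Bayes optimal prediction under the multi-label $F$-measure is determined by $s^2+1$ conditional probabilities. Zhang et al. (2020) estimate them by separate binary logistic regressions. The EFP algorithm of Dembczyński et al. (2013) groups them into one multinomial logistic regression per tag. The two reductions share their target statistics, their number of parameters and their decoder. We ask whether they need the same amount of data, and show that they do not.

With $d$ features and well-specified binary problems, $\Theta(ds\ln s/\epsilon^2)$ examples are necessary and sufficient for regret $\epsilon$. The algorithm of Zhang et al. attains this up to a logarithmic factor, although it fits about $ds^2$ parameters. With well-specified multinomial problems, the sample complexity is $\tilde\Theta(ds^2/\epsilon^2)$. The algorithms differ even when both models are correct: after order $ds^2$ examples, EFP can have constant regret while that of the binary reduction tends to zero as $s$ grows.

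## 1. Introduction

The $F_\beta$-measure scores a predicted set of tags by a weighted harmonic mean of its precision and recall. Its conditional expectation depends on the label distribution only through the probability of the empty labeling and the $s^2$ probabilities
$$q_{jk}(x)=\mathbf P(\text{tag } j \text{ is active and exactly } k \text{ tags are active}\mid x).$$
Zhang et al. (2020) constructed convex calibrated surrogates that treat each of these as a binary class probability estimation (CPE) problem. They observed that the earlier EFP algorithm estimates the same quantities through multiclass problems, and found that the two methods perform similarly on benchmarks.

It is natural to expect both methods to need order $s^2$ examples. If each binary problem is learned to regret $d/m$ from $m$ examples, the transfer bound of Zhang et al. guarantees $F_\beta$-regret $\epsilon$ at $m\asymp ds^2\ln s/\epsilon^2$. Moreover, every convex calibrated surrogate for $F_1$ needs order $s^2$ outputs (Zhang, 2026).

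We show that this expectation is correct for only one of the two reductions. Suppose that at most $K$ tags are active in any instance, and let $H_K=\sum_{k\le K}1/k$. The unrestricted case is $K=s$. With linear scores, both reductions have $d(sK+1)$ parameters. We prove three results.

- When the binary problems are well specified, the minimax regret is of order exactly $\min\{1,\sqrt{dsH_K/m}\}$ (Theorem 7).
- When the multiclass problems are well specified, it is of order $\min\{1,\sqrt{dsK/m}\}$, up to a factor $\sqrt{\ln m}$ (Theorem 9).
- EFP suffers the slower rate even on distributions for which both reductions are well specified (Theorem 10).

The first rate arises because an error in $q_{jk}$ enters the $F_\beta$-measure with weight $O(1/k)$. Separate binary fits keep each error attached to its own weight. A multinomial fit couples the estimates through a normalizing constant, which passes noise from the many large values of $k$ into $q_{j1}$.

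**Organization.** Sections 2 and 3 cover earlier work and notation. Section 4 proves a weighted regret transfer bound, and Section 5 determines the optimal rate for the binary reduction. Section 6 proves the separation from EFP. The Supplementary Material proves a likelihood bound of a standard type.

## 2. Related Work

**Consistent algorithms for the $F_\beta$-measure.** Dembczyński et al. (2011) identified the $s^2+1$ statistics and gave a cubic-time decoder. The statistics have been estimated by multinomial logistic regression (Dembczyński et al., 2013), least squares (Nowak-Vila et al., 2019), and proper composite binary losses (Zhang et al., 2020). The last two papers give regret upper bounds. We are not aware of earlier matching bounds in $s$, or of a statistical separation between these reductions.

**Dimension of calibrated surrogates.** Zhang (2026) showed that the convex calibration dimension of $F_1$ is $\Theta(s^2)$. That proof uses a core set of tags to create ties among the remaining tags. The lower bound in Theorem 7 uses a simple version of this idea.

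**Sample complexity of multiclass reductions.** Daniely et al. (2012) showed that one-versus-all, tree and joint linear classifiers all have sample complexity proportional to their number of parameters, up to logarithms. Our lower bounds borrow their device of linear functions that are arbitrary on one group of instances and trivial elsewhere.

**Class probability estimation.** Lemma 2 follows the classical Hellinger analysis of maximum likelihood (van de Geer, 2000); see Bilodeau et al. (2023) for related rates based on empirical entropy. Foster and Krishnamurthy (2021) use a Hellinger-type divergence to transfer log-loss regret to decisions, as we do in Theorem 3. Lemma 5 combines the minimum distance estimator of Yatracos (1985) with random thinning of the labels. It gives the test point an artificial label, an idea also used by Forster and Warmuth (2002) and Mourtada and Gaïffas (2022).

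## 3. Preliminaries and Background

### 3.1. Problem Setup

**$F_\beta$-measure.** We identify a labeling with its set of active tags. Fix $\beta>0$ and put $b=\beta^2$. For $y,\hat y\subseteq[s]$,
$$F_\beta(y,\hat y)=\frac{(1+b)\,|y\cap\hat y|}{b|y|+|\hat y|},\qquad F_\beta(\emptyset,\emptyset)=1 .$$
The learner receives $m$ IID examples $(x,y)$ from a distribution $D$ with $x\in\mathbb R^d$ and $|y|\le K$, where $K\in[s]$ is known. Predictions may have any size.

Throughout, $s\ge3$, $d\ge6$ and $m\ge2$. The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line, and $\asymp$ denotes equality up to such constants. We make the usual measurability assumptions.

**Statistics and decoding.** Let $I=\{0\}\cup([s]\times[K])$, and define
$$a_{y,0}=\mathbf 1(y=\emptyset),\qquad a_{y,jk}=\mathbf 1(j\in y,\ |y|=k),\qquad q_\iota(x)=\mathbf E[a_{y,\iota}\mid x]\quad(\iota\in I).$$
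A labeling of size $k$ contains $k$ tags, so
$$q_0(x)+\sum_{j,k}\frac{q_{jk}(x)}{k}=1. \tag{1}$$
The expected $F_\beta$-measure of $\hat y$ at $x$ is $V_{q(x)}(\hat y)$, where
$$V_q(\emptyset)=q_0,\qquad V_q(\hat y)=\sum_{j\in\hat y}\sum_{k=1}^K\frac{(1+b)\,q_{jk}}{bk+|\hat y|}\quad(\hat y\ne\emptyset).$$
For any $\hat q\in[0,1]^I$, let $\mathrm{decode}(\hat q)$ be a maximizer of $V_{\hat q}$.

For every $\hat y$, the coefficient of $q_\iota$ in $V_q(\hat y)$ lies in $[0,\omega_\iota]$, where
$$\omega_0=1,\qquad \omega_{jk}=\omega_k:=\frac{1+b}{bk+1}\le\min\Big\{1,\frac{1+1/b}{k}\Big\}\quad(k\ge1). \tag{2}$$
In particular, $\sum_\iota\omega_\iota\le CsH_K$.

**Learning goal.** The conditional regret of $\hat y$ at $x$ is $\max V_{q(x)}-V_{q(x)}(\hat y)$. Its expectation for $\hat y=h(x)$ is $\mathrm{regret}_D[h]$. The minimax regret over a family $\mathcal P$ is
$$\mathcal R_m(\mathcal P)=\inf_{S\mapsto h_S}\ \sup_{D\in\mathcal P}\ \mathbf E_{S\sim D^m}\,\mathrm{regret}_D[h_S].$$

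### 3.2. The Two Reductions

Consider a CPE problem with a class label $z\in\{0,\dots,J\}$ and conditional distribution $p(\cdot|x)$. For $W=(w_1,\dots,w_J)\in\mathbb R^{Jd}$ and $w_0=0$, let
$$\sigma_W(a|x)=\frac{e^{w_a\cdot x}}{\sum_{a'=0}^Je^{w_{a'}\cdot x}}.$$

**Definition 1.** The problem is *well specified* if $\inf_W\mathbf E_x\,\mathrm{KL}\big(p(\cdot|x)\,\|\,\sigma_W(\cdot|x)\big)=0$. A *near-minimizer* on a sample is any $W$ whose total loss $-\sum_i\ln\sigma_W(z_i|x_i)$ is within $1$ of its infimum.

Well specified thus means that linear scores have zero surrogate approximation error. No norm bounds are imposed. On a finite instance space, it suffices that $p$ be a pointwise limit of functions $\sigma_W$. The slack of $1$ allows for samples on which the infimum is not attained.

**The binary reduction (BIN).** For each $\iota\in I$, fit a near-minimizer to the labels $a_{y,\iota}$, obtaining $\hat q_\iota$. Return $\mathrm{decode}\circ\hat q$. This is Algorithm 1 of Zhang et al. (2020) with logistic loss and linear scores, restricted to $k\le K$ as in their Section 6.

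**The multiclass reduction (EFP).** Obtain $\hat q_0$ in the same way. For each tag $j$, fit a near-minimizer to the labels $|y|\cdot\mathbf 1(j\in y)\in\{0,\dots,K\}$, and let $\hat q_{jk}$ be the fitted probability of class $k$. Return $\mathrm{decode}\circ\hat q$.

Let $\mathcal P_{\rm bin}$ and $\mathcal P_{\rm efp}$ be the families of distributions for which all the problems of the respective reduction are well specified.

Write $\mathrm{Hel}^2(p,p')=\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$. We use the standard inequalities $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$.

**Lemma 2.** *In a well-specified problem, let $\hat W$ be any near-minimizer on $m$ examples, possibly chosen using further randomness. For an independent test instance $x$,*
$$\mathbf E\,\mathrm{Hel}^2\big(p(\cdot|x),\sigma_{\hat W}(\cdot|x)\big)\le \frac{CJd\ln m}{m}.$$

## 4. A Weighted Regret Transfer Bound

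Let $R_\iota$ be the logistic regret of binary problem $\iota$. Zhang et al. (2020, Theorem 5) bound the $F_\beta$-regret by $C\sqrt{(1+\ln s)\sum_\iota R_\iota}$. We first show that the problems can be discounted according to $k$.

**Theorem 3.** *For all $D$ and all $\hat q:\mathbb R^d\to[0,1]^I$, the classifier $h=\mathrm{decode}\circ\hat q$ satisfies*
$$\mathrm{regret}_D[h]\le\sum_\iota\omega_\iota\,\mathbf E_x|\hat q_\iota-q_\iota|, \tag{3}$$
$$\mathrm{regret}_D[h]\le4\Big(\sum_\iota\omega_\iota\,\mathbf E_x\big(\sqrt{\hat q_\iota}-\sqrt{q_\iota}\big)^2\Big)^{1/2}\le4\Big(\sum_\iota\omega_\iota R_\iota\Big)^{1/2}. \tag{4}$$

*Proof.* Fix $x$. Let $y^*$ maximize $V_q$ and let $\hat y=h(x)$. Since $V_{\hat q}(\hat y)\ge V_{\hat q}(y^*)$, the conditional regret is at most $V_{q-\hat q}(y^*)-V_{q-\hat q}(\hat y)$. The coefficient of $q_\iota-\hat q_\iota$ in this expression lies in $[-\omega_\iota,\omega_\iota]$, which gives (3).

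Next put $\Delta^2=\sum_\iota\omega_\iota(\sqrt{\hat q_\iota}-\sqrt{q_\iota})^2$. For each prediction, $\sqrt{V_q}$ is a weighted Euclidean seminorm of the vector $\sqrt q$. Hence $|\sqrt{V_q}-\sqrt{V_{\hat q}}|\le\Delta$ at every prediction, and
$$\sqrt{V_q(\hat y)}\ge\sqrt{V_{\hat q}(\hat y)}-\Delta\ge\sqrt{V_{\hat q}(y^*)}-\Delta\ge\sqrt{V_q(y^*)}-2\Delta .$$
Since $V_q\le1$, the conditional regret is at most $4\Delta$. Jensen's inequality and $\mathrm{Hel}^2\le\mathrm{KL}$ give (4). ∎

**Corollary 4.** *The expected regret of BIN on $\mathcal P_{\rm bin}$ is at most $C\sqrt{dsH_K\ln m/m}$. The expected regret of EFP on $\mathcal P_{\rm efp}$ is at most $C\sqrt{dsK\ln m/m}$.*

*Proof.* Combine the first inequality in (4) with Lemma 2 and Jensen's inequality. For BIN, use $J=1$ and $\sum_\iota\omega_\iota\le CsH_K$. For EFP, use $\omega_\iota\le1$, with $J=K$ for each tag and $J=1$ for $q_0$. ∎

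## 5. Optimal Rate for the Binary Reduction

We now remove the factor $\ln m$ and prove a matching lower bound.

**Estimating a rare label.** By (1), most of the binary problems have few positive examples. We need an estimator whose error reflects this without any logarithmic loss.

We use Dudley's chaining bound (see Devroye and Lugosi, 2001, Chapters 3–4). It states that for a class of sets $\mathcal A$ of VC dimension at most $d$, fixed points $x_1,\dots,x_t$, and independent uniform signs $\varepsilon_i$,
$$\mathbf E\max_{A\in\mathcal A}\Big|\sum_{i:\,x_i\in A}\varepsilon_i\Big|\le C\sqrt{dt}. \tag{5}$$

**Lemma 5.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions such that $\mathcal A=\{\{g>g'\}:g,g'\in\mathcal G\}$ has VC dimension at most $d$. There is a learner with the following guarantee. For every distribution of $(x,z)$ with $z\in\{0,1\}$, writing $q(x)=\mathbf E[z|x]$ and $\mu=\mathbf Ez$,*
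$$\mathbf E|\hat q(x)-q(x)|\le10\inf_{g\in\mathcal G}\mathbf E|g(x)-q(x)|+C\sqrt{d\mu/m}.$$

*Proof.* Let $n=m+1$. For points $X=(x_1,\dots,x_n)$ and $v\in\mathbb R^n$, put $\|v\|_{\mathcal A}=\max_{A\in\mathcal A}|\sum_{i:x_i\in A}v_i|$. Let $\mathcal G_X$ be the closure of $\{(g(x_i))_{i\le n}:g\in\mathcal G\}$. The sets $\{g>g'\}$ and $\{g'>g\}$, together with continuity, show that
$$\|v-v'\|_1\le2\|v-v'\|_{\mathcal A}\qquad(v,v'\in\mathcal G_X).$$
For $z'\in\{0,1\}^n$, let $\Phi(X,z')$ minimize $\|v-2z'\|_{\mathcal A}$ over $v\in\mathcal G_X$.

The learner first *thins* the sample: it changes each positive label to $0$ independently with probability $1/2$. It then inserts the test point, with label $0$, at a uniformly random position $i\in[n]$, and outputs $\Phi_i$.

For the analysis, draw $n$ IID examples with thinned labels $z'$, and put $\mathbf q=(q(x_i))_{i\le n}$. Let $z'^{(i)}$ be $z'$ with its $i$-th entry set to $0$. Given $X$ and the other labels, $z'_i=0$ with probability at least $1/2$. The learner's error is therefore
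$$\frac1n\sum_{i=1}^n\mathbf E\big|\Phi_i(X,z'^{(i)})-q(x_i)\big|\le\frac2n\,\mathbf E\|\Phi(X,z')-\mathbf q\|_1 . \tag{6}$$

For any $v\in\mathcal G_X$, the definition of $\Phi$ gives $\|\Phi-v\|_1\le2\|\Phi-v\|_{\mathcal A}\le4\|v-2z'\|_{\mathcal A}$. Thus
$$\|\Phi-\mathbf q\|_1\le5\|v-\mathbf q\|_1+4\|\mathbf q-2z'\|_{\mathcal A}.$$
Given $X$, the entries of $2z'$ are independent with means $\mathbf q$. Symmetrizing, and applying (5) to the points with $z'_i=1$, we get
$$\mathbf E\|\mathbf q-2z'\|_{\mathcal A}\le4\,\mathbf E\|(\varepsilon_iz'_i)_i\|_{\mathcal A}\le C\,\mathbf E\sqrt{d\textstyle\sum_iz'_i}\le C\sqrt{dn\mu}.$$
Substitute these bounds into (6) with $v=(g(x_i))_i$, and take the infimum over $g$. Averaging the output over the learner's own randomness makes it deterministic without increasing the error. ∎

**A lower bound template.** The following form of Assouad's argument serves both reductions.

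**Lemma 6.** *Let $x$ be uniform on $N$ instances. For each $x$, let*
$$p_x^\theta(y)=p_x^0(y)\,(1+\theta\xi_x(y)),\qquad|\theta|\le\tfrac12,\quad|\xi_x|\le1,$$
*be label distributions. Suppose that for all $x$, $\hat y$ and $\theta\in(0,\frac12]$, the conditional regrets of $\hat y$ under $p_x^\theta$ and $p_x^{-\theta}$ sum to at least $\gamma\theta$. Then the minimax regret over all choices of $(\theta_x)_x$ is at least $\frac\gamma{16}\min\{1,\sqrt{N/m}\}$.*

*Proof.* Put $\theta=\frac14\min\{1,\sqrt{N/m}\}$, and draw the $\theta_x\in\{\pm\theta\}$ independently and uniformly. We have
$$\mathrm{KL}(p_x^\theta\|p_x^{-\theta})\le\chi^2(p_x^\theta\|p_x^{-\theta})\le8\theta^2 .$$
Two choices that differ only at $x$ therefore give sample distributions with KL divergence at most $8\theta^2m/N\le1/2$. Their total variation distance is at most $1/2$. Averaged over these two choices, any learner has expected conditional regret at least $\frac12(1-\frac12)\gamma\theta$ at $x$. Now average over $x$ and the remaining signs. ∎

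**Theorem 7.** $\displaystyle\mathcal R_m(\mathcal P_{\rm bin})\asymp\min\Big\{1,\sqrt{\frac{dsH_K}{m}}\Big\}.$

*Proof. Upper bound.* For linear logistic functions, the sets $\{g>g'\}$ are homogeneous open halfspaces, which have VC dimension $d$. On $\mathcal P_{\rm bin}$ the approximation term in Lemma 5 vanishes, by Pinsker's inequality. Apply the lemma to every binary problem and decode. Put $\mu_\iota=\mathbf Eq_\iota(x)$. By (3), the expected regret is at most $C\sqrt{d/m}\sum_\iota\omega_\iota\sqrt{\mu_\iota}$. By (2), Cauchy–Schwarz and (1),
$$\sum_\iota\omega_\iota\sqrt{\mu_\iota}\le1+C\Big(\sum_{j,k}\frac1k\Big)^{1/2}\Big(\sum_{j,k}\frac{\mu_{jk}}k\Big)^{1/2}\le C\sqrt{sH_K}.$$

*Lower bound.* Let $K'=\min\{K,\lfloor s/3\rfloor\}\ge K/6$. For each $k\le K'$, choose $3\lfloor s/(3k)\rfloor$ disjoint sets of $k$ tags and group them into triples. List all these triples, over all $k$, as $(A_t,A'_t,A''_t)$ for $t\in[T]$. Then
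$$T\ge sH_{K'}/6\ge sH_K/36 .$$
The instances are $x=(e_i,t,t^2)$, where $t\in[T]$ and $e_i$ is a standard basis vector of $\mathbb R^{d-2}$. There are $N=(d-2)T$ of them. With $p=1/(3+b)$, the labeling at $x$ is $A_t$, $A'_t$ or $A''_t$, with respective probabilities
$$p(1+\theta_x),\qquad p(1-\theta_x),\qquad(1+b)p .$$

All these distributions lie in $\mathcal P_{\rm bin}$. Indeed, each binary problem has positive examples for at most one value $t_0$ of $t$. For any numbers $v_i$, the score $v_i-M(t-t_0)^2$ is linear in $x$, because the first $d-2$ coordinates of $x$ sum to $1$. Take the $v_i$ to be the true log-odds at $t_0$ and let $M\to\infty$. For a problem with no positive examples, use the score $-M$.

Fix an instance whose triple consists of $k$-sets. Suppose that $\hat y$ contains fractions $\alpha,\alpha',\alpha''$ of these sets, and put $\ell=|\hat y|/k\ge\alpha+\alpha'+\alpha''$. Its expected $F_\beta$-measure under parameter $\theta$ is
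$$(1+b)p\cdot\frac{(1+\theta)\alpha+(1-\theta)\alpha'+(1+b)\alpha''}{b+\ell}.$$
The average of this value over $\pm\theta$ is at most $(1+b)p$. On the other hand, $A_t\cup A_t''$ under $\theta$ and $A'_t\cup A''_t$ under $-\theta$ both attain $(1+b)p\,(1+\frac{\theta}{2+b})$. Lemma 6 therefore applies with $\gamma=2(1+b)p/(2+b)$. ∎

**Remark.** The upper bound holds for any class $\mathcal G$ as in Lemma 5. Under misspecification it acquires the additional term $10\sum_\iota\omega_\iota\inf_g\mathbf E|g-q_\iota|$. We do not claim that the estimator of Lemma 5 is computationally efficient. By Corollary 4, the convex algorithm BIN is already within a factor $C\sqrt{\ln m}$ of the optimal rate.

## 6. Separation from the Plug-in Algorithm of Dembczyński et al. (2013)

In the multinomial model, changing the score of a class $k>1$ also changes $q_{j1}$. We use this to let order $dsK$ parameters control separate decisions.

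**A family of distributions.** Let $k_0\ge2$ be the least integer with $\omega_{k_0}\le1/4$, and suppose that $K\ge4k_0$. Put
$$\mathcal K=\{k_0,\dots,\lfloor K/2\rfloor\},\qquad G=\lfloor s/6\rfloor,\qquad n=d-5 .$$
Then $|\mathcal K|\ge K/4$, $G\ge s/12$ and $n\ge d/6$. Define also
$$\eta=\frac1{20(2+b)},\qquad r=\frac{1-4\eta}{(1-\eta)(2+\eta)},\qquad\pi_k=r(1-\eta)+\omega_k\eta .$$
We have $\eta<1/40$ and $r\in[0.45,0.5]$, so $r-\omega_k\ge1/5$ for $k\in\mathcal K$.

For each $g\in[G]$, reserve three tags $u_g,u'_g,u''_g$, all distinct. For each $k\in\mathcal K$, choose a set $B_k$ of $k-1$ unreserved tags; these sets may overlap. Let $x$ be uniform on the $N=nG|\mathcal K|\asymp dsK$ instances
$$x=\Big(e_i,\ g,\ g^2,\ k,\ k^2,\ \ln\frac{\pi_k}{1-\pi_k}\Big),\qquad i\in[n],\ g\in[G],\ k\in\mathcal K .$$
At such an instance, with parameter $\theta=\theta_x\in[-\frac12,\frac12]$, the labeling is distributed as follows.

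| Labeling | Probability |
|---|---|
| $\emptyset$ | $\pi_k$ |
| $\{u_g\}$ | $r(1-\rho)$ |
| $\{u'_g\}$ | $\eta r(1-\rho')$ |
| $B_k\cup\{u_g\}$ | $\rho=\eta-\eta^2\theta$ |
| $B_k\cup\{u'_g\}$ | $\rho'=\eta+\eta\theta$ |
| $B_k\cup\{u''_g\}$ | $\rho''=(2-\omega_k)\eta-\eta(1-\eta)\theta$ |

The last three probabilities sum to $(4-\omega_k)\eta$, and all six sum to $r(1-\eta)(2+\eta)+4\eta=1$. Each has the form $p^0(1+\theta\xi)$ with $p^0>0$ and $|\xi|\le1$.

**Lemma 8.** *Let $\gamma=\eta^2/5$.*

1. *Every distribution in this family lies in $\mathcal P_{\rm efp}$. If $\theta_x$ is the same for all $x$, it also lies in $\mathcal P_{\rm bin}$.*
2. *If $\theta_x>0$, the empty prediction has conditional regret at least $\gamma\theta_x$. If $\theta_x<0$, every nonempty prediction has conditional regret at least $\gamma|\theta_x|$.*

*Proof.* By subtracting $M(g-g_1)^2$, or $M(k-k_1)^2$, or both, we obtain three types of linear score. Each takes prescribed values on a set of instances and tends to $-\infty$ elsewhere as $M\to\infty$:

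- (a) one common value on the instances with a given $g$;
- (b) one common value on the instances with a given $k$;
- (c) arbitrary values on the $n$ instances with a given $(g,k)$.

Classes that never occur receive the score $-M$.

On instances with indices $(g,k)$, the multiclass problem for $u_g$ has classes $0,1,k$ with probabilities $(1-r)(1-\rho)$, $r(1-\rho)$ and $\rho$. Outside group $g$ its class is $0$. The odds of class $1$ against class $0$ do not depend on $\theta_x$ or $k$. Thus class $1$ can use a score of type (a), and each class $k$ a score of type (c).

The same holds for $u'_g$, with $(\eta r,\rho')$ in place of $(r,\rho)$. The tag $u''_g$ needs only type (c). An unreserved tag has class $k$ only at instances with index $k$, and there with probability $(4-\omega_k)\eta$ if it belongs to $B_k$. It therefore needs only type (b). The log-odds of $q_0$ is the last coordinate of $x$. This proves membership in $\mathcal P_{\rm efp}$.

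If $\theta_x$ is constant, then $q_{u_g1}$ and $q_{u'_g1}$ are themselves constant on group $g$. Scores of the same types then represent all the binary problems.

For the second part, $V_q(\emptyset)=\pi_k$ and
$$V_q(\{u_g\})=r(1-\rho)+\omega_k\rho=\pi_k+(r-\omega_k)\eta^2\theta_x .$$
It remains to check that $\{u_g\}$ is a best nonempty prediction. Any other nonempty $\hat y$ scores $0$ against $\emptyset$. It scores at most $1-\frac1{2+b}$ against $\{u_g\}$, which has probability $r(1-\rho)\ge1/4$. The other four labelings have total probability at most $5\eta=\frac1{4(2+b)}$. Hence $V_q(\hat y)\le r(1-\rho)\le V_q(\{u_g\})$. ∎

**Theorem 9.** $\displaystyle c\min\Big\{1,\sqrt{\frac{dsK}m}\Big\}\le\mathcal R_m(\mathcal P_{\rm efp})\le C\sqrt{\frac{dsK\ln m}{m}}.$

*Proof.* The upper bound is Corollary 4. For $K\ge4k_0$, the lower bound follows from Lemmas 6 and 8. For $K<4k_0$, use only the triples with $k=1$ in the proof of Theorem 7. Each multiclass label is then $0$ or $1$, so those distributions lie in $\mathcal P_{\rm efp}$, and $N\asymp ds\asymp dsK$. ∎

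**When both models are correct.** Theorems 7 and 9 compare different families of distributions. We now compare the two algorithms on a common one. We make $\theta_x$ constant, so that the scores of type (c) have no variation to learn. EFP fits them to sampling noise nonetheless, and this noise changes its decisions.

**Theorem 10.** *There is a constant $C_1=C_1(\beta)$ with the following property. Whenever $C_1dsK\le m\le e^{K/C_1}$, there is a distribution $D\in\mathcal P_{\rm bin}\cap\mathcal P_{\rm efp}$ on which, for any choice of near-minimizers,*
$$\mathbf E\,\mathrm{regret}_D[\mathrm{EFP}]\ge c\sqrt{\frac{dsK}m},\qquad\mathbf E\,\mathrm{regret}_D[\mathrm{BIN}]\le C\sqrt{\frac{dsH_K\ln m}m}.$$

For example, fix $d$, and take $K=s\to\infty$ and $m=\lceil C_1ds^2\rceil$. Then EFP has regret bounded away from zero, while BIN has regret $O(\ln s/\sqrt s)$.

*Proof.* For large $C_1$, the hypothesis implies $K\ge4k_0$. Put
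$$\lambda=m/N\ge C_1,\qquad\delta=\tfrac12\sqrt{\eta/\lambda},$$
and let $D$ have $\theta_x=-\delta$ for all $x$. By Lemma 8, $D$ lies in both families, and Corollary 4 gives the bound for BIN. Every nonempty prediction has conditional regret at least $\gamma\delta\asymp\sqrt{dsK/m}$. It therefore suffices to show that EFP makes a nonempty prediction with probability at least $1/16$, over the sample and an independent test instance.

*Step 1: the fit splits into two parts.* Fix $g$ and consider the multiclass problem for $u_g$. Let $\hat r_g(x)$ be the fitted probability of class $1$ conditional on the class being $0$ or $1$. This is the logistic function of $\hat w_1\cdot x$.

Let $\bar\sigma_W(\cdot|x)$ be $\sigma_W(\cdot|x)$ with classes $0$ and $1$ merged. Let $n_x$ count the training examples at $x$, and let $\bar p_x$ be the empirical distribution of their merged classes (arbitrary if $n_x=0$). Up to a term independent of $W$, the total loss is
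$$L_1(w_1)+\sum_xn_x\,\mathrm{KL}\big(\bar p_x\,\|\,\bar\sigma_W(\cdot|x)\big),$$
where $L_1$ is the binary logistic loss on the examples of class $0$ or $1$.

A class $k>1$ occurs only at instances with indices $(g,k)$. For every fixed $w_1$, scores of type (c) therefore make the second term arbitrarily small. It follows that $\hat w_1$ is a near-minimizer of $L_1$, and that
$$\sum_xn_x\,\mathrm{KL}\big(\bar p_x\,\|\,\bar\sigma_{\hat W}(\cdot|x)\big)\le1. \tag{7}$$

*Step 2: three errors are small.* For a test instance $x$ with indices $(g,k)$, use the fit for $u_g$ to define
$$\Delta_1=|\hat q_0(x)-\pi_k|,\qquad\Delta_2=|\hat r_g(x)-r|,\qquad\Delta_3=\mathrm{TV}\big(\bar p_x,\bar\sigma_{\hat W}(\cdot|x)\big).$$
Lemma 2 gives $\mathbf E\Delta_1^2\le Cd\ln m/m$.

To bound $\Delta_2$, fix $g$. At every instance, the class for $u_g$ is $0$ or $1$ with probability at least $0.95$. By Chebyshev's inequality, at least $m/2$ examples have such a class, except with probability $C/m$. Conditional on which examples these are, they are IID from a well-specified binary problem, with class probability $r$ on group $g$ and $0$ elsewhere. The instance distribution of this problem is at least $0.95$ times the uniform one. By Lemma 2, group $g$ contributes at most $Cd\ln m/m$ to $\mathbf E\Delta_2^2$.

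Summing over $g$ and using $Gd/m\le24/(K\lambda)$ gives the first bound below. The second follows from (7) and Pinsker's inequality:
$$\mathbf E[\Delta_1^2+\Delta_2^2]\le\frac{C\ln m}{K\lambda},\qquad\mathbf E[n_x\Delta_3^2]\le\frac G{2N}\le\frac2K. \tag{8}$$

*Step 3: sampling noise changes the decision.* Let $f=\bar p_x(k)$, and let $\mathcal E$ be the event
$$\lambda/2\le n_x\le2\lambda\quad\text{and}\quad f\le\rho-\delta .$$
The first condition fails with probability at most $4/\lambda$, by Chebyshev's inequality. Given $n_x$ in this range, $n_xf$ is binomial with success probability $\rho=\eta+\eta^2\delta\in[\eta,2\eta]$. The standard deviation of $f$ is then at least $\sqrt{\eta/(4\lambda)}=\delta$. A standard normal variable is below $-1$ with probability greater than $0.15$. The Berry–Esseen theorem thus gives $\mathbf P(\mathcal E)\ge1/8$ for large $C_1$.

By (8) and Markov's inequality, again for large $C_1$,
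$$\mathbf P\big(\mathcal E\text{ and }\max_l\Delta_l>\delta/100\big)\le\frac{C\ln m}{K\lambda\delta^2}\le\frac{C\ln m}K\le\frac1{16}.$$
So with probability at least $1/16$, the event $\mathcal E$ holds and all three errors are at most $\delta/100$. In that case $\eta-f\ge(1-\eta^2)\delta\ge\delta/2$, and
$$\begin{aligned}V_{\hat q(x)}(\{u_g\})&\ge\hat q_{u_g1}(x)+\omega_k\hat q_{u_gk}(x)\\&\ge r(1-f)+\omega_kf-\tfrac3{100}\delta\\&=\pi_k+(r-\omega_k)(\eta-f)-\tfrac3{100}\delta\\&\ge\pi_k+\tfrac7{100}\delta\ >\ \hat q_0(x).\end{aligned}$$
The decoder therefore returns a nonempty set, whatever the fits for the other tags may be. ∎

**Remark (regularization).** The lower bound of Theorem 9 applies to all learners. Theorem 10 extends to ridge penalties chosen in any way from a prescribed bounded range. There are only finitely many possible samples, and each has a parameter within $1/2$ of the infimal loss. After scaling all instances by a large enough constant, these parameters also have penalty at most $1/2$. Every ridge minimizer is then a near-minimizer.

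**Remark (the classifiers themselves are not simpler).** In every distribution of this section, a Bayes optimal classifier is among those that BIN can output. To see this, take:

- $\hat q_0=1/2$ everywhere;
- $\hat q_{u_g1}=1/2-\omega_K/4$ on group $g$;
- $\hat q_{u_gk}=1/2$ on the instances with indices $(g,k)$ and $\theta_x>0$;
- all other estimates equal to $0$.

The unique maximizer of $V_{\hat q}$ is $\{u_g\}$ when $\theta_x>0$, and $\emptyset$ otherwise. These estimates are limits of logistic functions, so finite weights give the same classifier. Competing with the best classifier of this form, for arbitrary $D$, therefore needs $\Omega(dsK/\epsilon^2)$ examples for small $\epsilon$. In particular, Theorem 7 cannot be derived from distribution-free uniform convergence over these classifiers.

## 7. Conclusion

The $s^2+1$ binary problems of the calibrated surrogate for the $F_\beta$-measure together cost only order $ds\ln s/\epsilon^2$ examples when they are well specified, and this order is exact. Grouping the same statistics into multinomial problems raises the cost to $\tilde\Theta(ds^2/\epsilon^2)$. The loss can occur even when both models are correct.

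These are worst-case results with unrestricted weights, and they do not imply that BIN is better on every distribution. A factor $\sqrt{\ln m}$ remains in Theorem 9. Theorem 10 does not cover regularization adapted to the scale of the features, and the corresponding rates under norm constraints are not settled here.

## Supplementary Material

### Proof of Lemma 2

Since $\mathrm{Hel}^2\le2$, we may assume that $J+1\le m$. Draw further IID instances $x'_1,\dots,x'_m$, independent of the sample and of $\hat W$. Put each pair $(x_i,x'_i)$ in uniformly random order, and condition on the resulting ordered pairs. Independently for each $i$, the training instance is then a uniform member of its pair, and its label is drawn from $p(\cdot|x_i)$.

**A finite approximation.** Let $L=2m^4$. Call two parameters $W$ equivalent if they satisfy the same inequalities among
$$(w_a-w_{a'})\cdot x\ge\ln(t/L),$$
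where $a,a'\in\{0,\dots,J\}$, $t\in[L]$, and $x$ is one of the $2m$ points. These are at most $4m^7$ affine inequalities in $\mathbb R^{Jd}$. By the standard count for hyperplane arrangements, the number of equivalence classes is at most $Q=(4m^7+1)^{Jd}$.

At each of the $2m$ points, equivalent parameters share a most likely class $a^*$, as the case $t=L$ shows. Their ratios $e^{(w_a-w_{a^*})\cdot x}\in(0,1]$ differ by at most $1/L$. Each vector of ratios has sum at least $1$. After normalization, the two class distributions therefore differ in $\ell_1$ by at most
$$2(J+1)/L\le\zeta:=m^{-3}.$$
Choose one conditional distribution $\nu=\sigma_W$ from each equivalence class, and let $\hat\nu$ represent the class of $\hat W$.

**An exponential inequality.** For a representative $\nu$, let $S_\nu$ be the sum of $\mathrm{Hel}^2(p(\cdot|x),\nu(\cdot|x))$ over all $2m$ points, and put
$$Z_\nu=\prod_{i=1}^m\sqrt{\frac{\nu(z_i|x_i)+\zeta}{p(z_i|x_i)}} .$$
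Given $x_i$, the $i$-th factor has expectation at most
$$\sum_a\sqrt{p(a|x_i)\nu(a|x_i)}+\sqrt{(J+1)\zeta}\le1-\tfrac12\mathrm{Hel}^2\big(p(\cdot|x_i),\nu(\cdot|x_i)\big)+\tfrac1m .$$
Averaging over the member of each pair and multiplying gives $\mathbf E[Z_\nu e^{S_\nu/4}]\le e$. Sum over the representatives, apply Jensen's inequality, and remove the conditioning. This yields
$$\mathbf E\big[\ln Z_{\hat\nu}+S_{\hat\nu}/4\big]\le1+\ln Q .$$

**Conclusion of the proof.** For every fixed $W$, near-minimality gives
$$2\ln Z_{\hat\nu}\ge\sum_i\ln\frac{\sigma_{\hat W}(z_i|x_i)}{p(z_i|x_i)}\ge\sum_i\ln\frac{\sigma_W(z_i|x_i)}{p(z_i|x_i)}-1 .$$
Take expectations and then the supremum over $W$. Since the problem is well specified, $\mathbf E\ln Z_{\hat\nu}\ge-1/2$. Hence $\mathbf ES_{\hat\nu}\le6+4\ln Q$.

At each $x'_i$, the triangle inequality gives $\mathrm{Hel}^2(p,\sigma_{\hat W})\le2\,\mathrm{Hel}^2(p,\hat\nu)+2\zeta$. The $x'_i$ are independent test instances, so
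$$m\,\mathbf E\,\mathrm{Hel}^2\big(p(\cdot|x),\sigma_{\hat W}(\cdot|x)\big)\le12+8\ln Q+2m\zeta\le CJd\ln m .\qquad∎$$
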